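# Variable metric methods with invariant secant updates and exact line searches cannot attain the accelerated rate

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The worst-case complexity of variable metric (quasi-Newton) line search methods is investigated. The methods considered start from a multiple of the identity and apply, with full or limited memory, arbitrary symmetric, orthogonally invariant updates satisfying the secant condition. They include the BFGS, DFP, SR1, L-BFGS and shifted economy BFGS methods, with any rules for scaling and shifting. For every large condition number $\kappa$ and every $\varepsilon\le 1/4$, a smooth uniformly convex function of $O(\sqrt\kappa\log(1/\varepsilon))$ variables is constructed on which all these methods, with exact line searches, need $\Omega(\kappa^{3/4}\log(1/\varepsilon))$ iterations to reach the relative accuracy $\varepsilon$. The steps satisfy the Wolfe conditions. Thus none of these methods attains Nesterov's bound $O(\sqrt\kappa\log(1/\varepsilon))$ for exact, or for arbitrary Wolfe, line searches. For smooth convex functions and exact line searches, symmetry and the secant condition alone exclude any worst-case rate better than $1/k$.

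**Keywords:**
Unconstrained minimization, variable metric methods, limited-memory methods, shifted updates, secant condition, lower complexity bounds

## 1 Introduction

In this report we study how fast variable metric (VM) line search methods can solve the problem

$$\min f(x):\ x\in\mathcal R^N .$$

Except in Section 7, the eigenvalues of the Hessian of $f$ lie everywhere in an interval $[\underline G,\overline G]$, $\underline G>0$. We write $\kappa=\overline G/\underline G$ and denote the minimizer and the minimum by $x^\star$ and $f^\star$.

A VM method computes $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, where $d_k=-H_kg_k$, $g_k=\nabla f(x_k)$ and $H_k$ is symmetric. The stepsize is usually required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1.1}$$

with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. The matrices satisfy the secant condition

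$$H_{k+1}y_k=s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

We put $b_k=s_k^Ty_k$. Where convenient we drop the index $k$ and write $+$ for $k+1$.

Vlček and Lukšan [18] propose economy updates $H_+=\sigma I+\tilde S\tilde X\tilde S^T$, which store only the shifted vectors $\tilde s=s-\sigma y$ of [17]. They show that (1.2) determines the last row and column of $\tilde X$, while the shift $\sigma$ remains free. The vector $\tilde s=(x_+-\sigma g_+)-(x-\sigma g)$ is the momentum direction of Nesterov's method [12], which reduces $f-f^\star$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. This order is optimal [11]. One can therefore ask whether some choice of the shift, the memory or the update formula gives a VM method with the same guarantee.

For quadratic functions the BFGS method with exact line searches has this guarantee, because it reproduces conjugate gradients. For general functions, its known global linear rates are of the form $1-c/\kappa$ [7, 15]. Accelerated methods based on one-dimensional searches exist [13], but they do not use (1.2). The accelerated quasi-Newton methods of [6, 10] use their matrices inside a proximal extragradient scheme. Negative results are known for particular nonlinear conjugate gradient methods [3, 11] and for the heavy-ball method [5]. We know of no earlier lower bound for VM updates in general that exceeds the bound valid for all first-order methods.

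We answer the question negatively. With exact line searches, every method built from symmetric, orthogonally invariant secant updates of a scalar matrix needs $\Omega(\kappa^{3/4}\log(1/\varepsilon))$ iterations, and one function serves for all of them.

Three known ideas are used. Powell [14] exploited the fact that in two variables the secant condition and exact line searches determine the iterates; see also Dixon's theorem [4] on the Broyden class. Prescribing the steps and gradients first and constructing the function afterwards is the approach of the nonconvex counterexamples [2, 9, 14]. The passage from such data to a convex function follows [16]. The new ingredients are a slow planar motion that is compatible with uniform convexity, and a way to move to a fresh plane that works for all the updates at once.

In Section 2 we define the class of methods. In Section 3 we construct a planar cycle of steps, and in Section 4 we join copies of it into a sequence that every method must follow. Section 5 shows that this sequence belongs to a uniformly convex function. The lower bound is established in Section 6. In Section 7 we treat methods restricted only by symmetry and (1.2).

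## 2 The secant VM methods

**Definition 2.1.** A symmetric matrix $H_+$ is a *secant update* of a symmetric matrix $H$ by the pair $(s,y)$ if

(a) $H_+y$ is a multiple of $s$;

(b) every eigenvector of $H$ that is orthogonal to $s$ and $y$ is an eigenvector of $H_+$.

Condition (b) holds for every formula that does not depend on the choice of orthonormal coordinates.

**Lemma 2.1.** *Let $H_+=\Phi(H,s,y)$, where $\Phi(QHQ^T,Qs,Qy)=Q\Phi(H,s,y)Q^T$ for all orthogonal $Q$. Then (b) holds.*

**Proof.** Let $u$ be a unit eigenvector as in (b). The reflection $Q=I-2uu^T$ leaves $H$, $s$ and $y$ unchanged. Hence it commutes with $H_+$, so $H_+u$ is a multiple of $u$. □

**Algorithm 1**

*Step 1: Initiation.* Let $H_0$ be a multiple of $I$ and set $k:=0$.

*Step 2: Line search.* Set $d_k:=-H_kg_k$ and let $x_{k+1}$ minimize $f$ on the line $x_k+\mathcal Rd_k$.

*Step 3: Updating.* Choose $m_k\in\{0,\dots,k\}$ and a multiple of $I$. Apply to it successively any secant updates by the pairs $(s_i,y_i)$, $i=k-m_k,\dots,k$, and call the result $H_{k+1}$. Set $k:=k+1$ and go to Step 2.

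A run ends if $d_k=0$ or an update is undefined. All the choices may be random and may depend on the whole history, or even on $f$. Positive definiteness is not required.

Algorithm 1 includes the Broyden class (in particular BFGS, DFP and SR1), the PSB update, their self-scaling variants, and the L-BFGS and BNS methods [1, 8] with scalar initial matrices. It also includes the shifted economy BFGS method of [18] with any rule for the shifts. That method starts from $A=0$ and applies

$$A_+=\tilde s\tilde s^T/\tilde b+\tilde P^TA\tilde P,\qquad \tilde P=I-y\tilde s^T/\tilde b,\qquad \tilde b=\tilde s^Ty,$$

and the successive matrices $\sigma I+A_+$ satisfy (a) and (b).

## 3 The basic cycle

After an exact line search, symmetry and (a) give

$$d_+^Ty=-g_+^TH_+y=0. \tag{3.1}$$

If the gradient changes its length but hardly changes its direction, then $y$ is almost parallel to $g_+$, and so $d_+$ is almost orthogonal to $g_+$. We construct vectors $g_0,\dots,g_\nu\in\mathcal R^2$ for which this happens about $3n$ times in succession.

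Throughout, $n$ is a sufficiently large integer, $\lambda=1-10^7n^{-2}$, and $c,C$ denote positive absolute constants. Three further absolute constants, $\omega\in(0,1)$ and $M_2>M_1>0$, are fixed in Lemma 5.1.

Let $l_0$ be the least integer for which $\delta_0=(6/5)^{l_0}n^{-2}$ is at least $n$. Thus $n\le\delta_0<1.2n$. Put $l_1=l_0+n$ and $\tau_0=-5\delta_0$. Let $\alpha_l=5$ for $l<l_0$ and $\alpha_l=(5+\sqrt{17})/2=4.56\ldots$ for $l\ge l_0$, and define

$$\delta_{l+1}=\frac{2\alpha_l}{(\alpha_l-1)(\alpha_l-2)}\,\delta_l,\qquad \tau_{l+1}=\tau_l+\frac{\alpha_l-3}{2}\,\delta_{l+1}.$$

For $l\le l_0$ this gives $\delta_l=(5/6)^l\delta_0$ and $\tau_l=-5\delta_l$. For $l\ge l_0$ it gives $\delta_l=n^{-2}$ and $\tau_{l+1}-\tau_l=0.78\ldots n^{-2}$. Further let

$$\tau_l'=\tau_l+\delta_l=\tau_{l+1}+\delta_{l+1}/\alpha_l,\qquad \tau_l''=\tau_{l+1}+\delta_{l+1}/2 .$$

Then

$$\tau_l<\tau_{l+1}<\tau_l'<\tau_l''<\tau_{l+1}',\qquad 0<\tau'_{l_1}<1/n. \tag{3.2}$$

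With $\nu=3l_1+6$ we define the gradients

$$
\begin{aligned}
&g_0=(15.25125,\,0), && g_1=(0,\,-1.245\,\delta_0), && g_2=(-0.245,\,-0.02\,\delta_0),\\
&g_{3l+3}=(1,\tau_l), && g_{3l+4}=\alpha_l(1,\tau_l'), && g_{3l+5}=2(1,\tau_l''),\quad 0\le l<l_1,\\
&g_{\nu-3}=(1,\tau_{l_1}), && g_{\nu-2}=a(1,\tau'_{l_1}), && g_{\nu-1}=\Lambda(1,2/n).
\end{aligned}
$$

Here $a=(2/n-\tau_{l_1})/(2/n-\tau'_{l_1})\in(1,1+1/n)$ and $\Lambda\in[15,16]$. Finally, $g_\nu$ is the orthogonal projection of $g_{\nu-1}$ onto the line spanned by $y_{\nu-2}=g_{\nu-1}-g_{\nu-2}$.

For $k\ge2$ let $\theta_k$ be the *slope* of $g_k$, that is, its second coordinate divided by the first. We have

$$\theta_\nu=\frac2n+\frac{2/n-\tau_{l_1}}{\Lambda-a}\in\Big(\frac2n,\frac3n\Big),\qquad |g_\nu|=\Lambda\big(1+O(n^{-2})\big).$$

By continuity we can fix $\Lambda$ so that $|g_\nu|=\lambda|g_0|$.

Step $0$ is called *opening*, steps $\nu-2$ and $\nu-1$ are *closing*, and the others are *inner*. Inner steps $3l+3$, $3l+4$, $3l+5$ have *level* $l\ge0$, and steps $1$, $2$ have level $0$. Step $1$ and the steps $3l+5$, $0\le l<l_1$, are *short*. We prescribe

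$$b_0=M_1n^2,\qquad b_{\nu-2}=b_{\nu-1}=M_2n^2 .$$

For an inner step of level $l$ we put $b_k=\omega(1+\delta_l^2)$ if it is short and $b_k=1+\delta_l^2$ otherwise.

The step $s_k$ is determined by

$$g_k^Ts_k=-b_k,\qquad g_{k+1}^Ts_k=0. \tag{3.3}$$

Explicitly, $s_0=-(b_0/|g_0|)(1,0)$, and for $k\ge1$

$$s_k=\frac{b_k}{\gamma_k}(-\theta_{k+1},1),\qquad \gamma_k=\ell_k(g_k),\qquad \ell_k(\xi,\eta)=\xi\theta_{k+1}-\eta. \tag{3.4}$$

Thus $-g^Ts_k/b_k=\ell_k(g)/\gamma_k$ for every $g\in\mathcal R^2$. For the inner steps, substitution gives

$$\gamma_1=\gamma_2=1.245\,\delta_0,\quad \gamma_{3l+3}=\delta_l,\quad \gamma_{3l+4}=\tau_l''-\tau_l=\frac{\alpha_l-2}{2}\delta_{l+1},\quad \gamma_{3l+5}=-\delta_{l+1}.$$

In particular $\frac56\delta_l\le|\gamma_k|\le1.3\,\delta_l$ at level $l$. For the closing steps

$$\gamma_k=a(\theta_{k+1}-\tau'_{l_1})\in[1/n,\,4/n]. \tag{3.5}$$

**Lemma 3.1.** *Write $s_k=(s_k^1,s_k^2)$.*

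*(a) We have $s_{k+1}^Ty_k=0$ for $0\le k\le\nu-2$. The vectors $s_{\nu-1}$ and $y_{\nu-1}$ are both orthogonal to $g_\nu$.*

*(b) There is an absolute constant $C_1$, independent of $\omega,M_1,M_2$, such that*

$$\sum_{k\ \mathrm{inner}}\big(b_k+|s_k^1|+|s_k^2|/n\big)\le C_1n^2. \tag{3.6}$$

*The inner steps of levels $l<l_0$ have total length at most $Cn^2$, and every other inner step has length at most $Cn^2$. The closing steps satisfy $|s_k^1|\le3b_k$ and $|s_k^2|\le nb_k$.*

**Proof.** (a) Direct computation gives

$$y_0=62.25\,g_2,\qquad y_1=-0.245\,g_3,\qquad y_2=1.245\,(1,\tau_0'),$$

$$y_{3l+3}=(\alpha_l-1)(1,\tau_l''),\qquad y_{3l+4}=(2-\alpha_l)(1,\tau_{l+1}),\qquad y_{3l+5}=-(1,\tau_{l+1}')$$

for $0\le l<l_1$, and $y_{\nu-3}=(a-1)(1,2/n)$. Together with the definition of $g_\nu$, this shows that $y_k$ is parallel to $g_{k+2}$ for $k\le\nu-2$ and that $y_{\nu-1}^Tg_\nu=0$. Now use (3.3).

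(b) At level $l$ we have $|s_k^2|\le1.2(\delta_l+1/\delta_l)$ and $|s_k^1|=|\theta_{k+1}s_k^2|$. For $l<l_0$ we have $|\theta_{k+1}|\le5\delta_l$, and the bounds follow by summing geometric series. For each of the remaining $3n+1$ inner steps, $b_k\le2$, $|s_k^2|\le3n^2$ and $|\theta_{k+1}|\le1/n$. The last assertion follows from (3.4) and (3.5). □

## 4 Joining the cycles

Let $1\le q<N$ and let $p_0,e_0,\dots,e_{N-2}$ be an orthonormal basis of $\mathcal R^N$. With $\varphi=\arctan\theta_\nu$, define for $0\le r<q$

$$p_{r+1}=p_r\cos\varphi+e_r\sin\varphi,\qquad u_r=-p_r\sin\varphi+e_r\cos\varphi,\qquad \Pi_r=\operatorname{span}(p_r,e_r).$$

Note that $\lambda\le\cos\varphi$.

*Cycle $r$* consists of the vectors $g_{r\nu+k}$ and $s_{r\nu+k}$ obtained from the planar $g_k$ and $s_k$ by the map

$$(\xi,\eta)\mapsto\lambda^r(\xi p_r+\eta e_r).$$

Since $|g_\nu|=\lambda|g_0|$, the last gradient of a cycle is the first gradient of the next one. We put

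$$x_0=0,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k-b_k/2,\qquad 0\le k<q\nu, \tag{4.1}$$

with $f_0=\sum_{k<\nu}b_k/(2-2\lambda^2)$. Then $f_{r\nu}=\lambda^{2r}f_0$.

The last pair of each cycle has $s$ parallel to $y$. The secant condition therefore makes $u_r$ an eigenvector, and this keeps it out of all later directions.

**Lemma 4.1.** *Let $f$ be strictly convex with $\nabla f(x_k)=\rho g_k$, $0\le k\le q\nu$, for some $\rho>0$. Then every run of Algorithm 1 started at $x_0$ generates $x_1,\dots,x_{q\nu}$, for as long as it continues.*

**Proof.** (i) Let $\mathcal E_r$ consist of $u_0,\dots,u_{r-1}$ and all $e_i$ with $i>r$. This is an orthonormal basis of $\Pi_r^\perp$. Consider any sequence of secant updates by consecutive pairs, starting from a multiple of $I$. We claim that before and after an update by a pair of cycle $r$, all members of $\mathcal E_r$ are eigenvectors.

By Definition 2.1(b), it suffices to prove this before the update. It is trivial for the initial matrix, and it follows by induction if the preceding pair belongs to cycle $r$. Otherwise the preceding pair is the last one of cycle $r-1$, and by Lemma 3.1(a) both its vectors are nonzero multiples of $u_{r-1}$. Then $u_{r-1}$ is an eigenvector by Definition 2.1(a). The claim follows since $\mathcal E_r\subset\mathcal E_{r-1}\cup\{u_{r-1}\}$.

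(ii) The direction $d_0$ is parallel to $s_0$. Whenever $d_k$ is parallel to $s_k$, strict convexity and (3.3) show that the line search returns $x_{k+1}$.

Suppose that $x_0,\dots,x_{k+1}$ have been generated, $k+1<q\nu$, and $(s_k,y_k)$ belongs to cycle $r$. By (i), $\Pi_r$ is invariant under $H_{k+1}$, so $d_{k+1}\in\Pi_r$. Also $d_{k+1}^Ty_k=0$ by (3.1). The vector $s_{k+1}$ has the same two properties by Lemma 3.1(a). This remains true when $s_{k+1}$ opens the next cycle, since it is then parallel to $g_{k+1}$. Hence $d_{k+1}$ is parallel to $s_{k+1}$. □

## 5 The objective function

For $0\le i,j\le q\nu$, $i\ne j$, let

$$D_{ij}=f_j-f_i-g_i^T(x_j-x_i).$$

The steps *between* $i$ and $j$ are those with $\min[i,j]\le k<\max[i,j]$.

**Lemma 5.1.** *The constants $\omega,M_1,M_2$ can be chosen so that, for all large $n$ and all $q$,*

$$D_{ij}\ge\frac1{33}\sum_{k\ \mathrm{between}\ i,\,j}\big(b_k+|g_i^Ts_k|\big). \tag{5.1}$$

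**Proof.** Put $M_1=512C_1$ and $M_2=32(3M_1+48C_1)$. Fix $i$ and write

$$z_k=-g_i^Ts_k/b_k,\qquad w_k=b_k(1+|z_k|).$$

We call $w_k$ the *weight* of step $k$. By (4.1), a step between $i$ and $j$ contributes $b_k(z_k-\frac12)$ to $D_{ij}$ if $k\ge i$, and $b_k(\frac12-z_k)$ if $k<i$.

Call step $k$ *good* if $k\ge i$ and $z_k\ge0.6$, or if $k<i$ and $z_k\le0.4$. Steps $i$ and $i-1$ are good by (3.3). A good step contributes at least $w_k/16$, and any step contributes at least $-w_k$.

We will assign every step that is not good to a good step lying between it and $x_i$, so that the total weight assigned to a good step $k$ is at most $w_k/32$. Then $D_{ij}$ is at least $1/32$ of the weight of the good steps between $i$ and $j$. That weight is at least $32/33$ of the sum in (5.1), which proves the lemma.

When treating the steps of a cycle $r'$, we project $g_i$ onto $\Pi_{r'}$, divide all vectors by $\lambda^{r'}$ and use the notation of Section 3. This does not change the $z_k$. In its own cycle $r$, let $g_i=(\xi,\eta)$ have the local index $0\le i<\nu$. The last point $x_{q\nu}$ is regarded as the start of a further cycle, so only (iii) applies to it.

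(i) *Inner steps of the same cycle, $i\ge1$.* We first show that all of them except the short ones are good.

Let $i\ge3$, so that $\xi\ge1$. Step $2$ is good, since $\theta_i\ge\tau_0=\theta_3$ gives $z_2\le0$. Consider the steps $k=3l+3$ and $k=3l+4$.

If $i\le3l+3$, then (3.2) shows that either $\xi=1$ and $\theta_i\le\tau_l$, or $\xi\ge2$ and $\theta_i\le\tau_l+\delta_l/2$. In both cases

$$\ell_{3l+3}(g_i)\ge\delta_l,\qquad \ell_{3l+4}(g_i)\ge\delta_l+\tau_l''-\tau_l'=\gamma_{3l+4},$$

so $z_k\ge1$.

If $i>k$, then by (3.2) either $\theta_i\ge\theta_{k+1}$, or $\xi=1$ and $\theta_i\ge\tau_{l+1}$. In the first case $z_k\le0$. In the second, $z_{3l+3}\le1/\alpha_l$ and $z_{3l+4}\le1/(\alpha_l-2)$, and both are below $0.4$.

Now let $i\in\{1,2\}$ and let $k\ge2$ be an inner step of level $l$ that is not short. Then $0<\gamma_k\le1.3\,\delta_l$ and

$$\ell_k(g_1)=1.245\,\delta_0,\qquad \ell_k(g_2)=0.02\,\delta_0-0.245\,\theta_{k+1}.$$

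For $l<l_0$ both values exceed $0.9\,\delta_l$, because $\theta_{k+1}\le-3.75\,\delta_l$. For $l\ge l_0$ both exceed $0.01n$. Hence $z_k\ge0.6$.

A short step $k$ of level $l$ that is not good is assigned to its neighbour $k'$ on the side of $x_i$. This neighbour is inner and not short, so it is good. We have $b_k\le2\omega b_{k'}$, $|\theta_{k+1}-\theta_{k'+1}|\le6\delta_l$ and $|\xi|\le16$. Since $|\gamma_k|$ and $|\gamma_{k'}|$ are comparable to $\delta_l$, (3.4) gives $w_k\le C\omega w_{k'}$ with $C$ independent of $\omega$. We fix $\omega$ so that $C\omega\le1/32$.

(ii) *The other steps of the same cycle.* The closing steps are good. For $i=0$ and $3\le i\le\nu-2$ we have $\xi\ge1$ and $\eta/\xi\le\tau'_{l_1}$, so $z_k\ge1/a$ by (3.5). For $i=1,2$ we have $\ell_k(g_i)\ge0.01n$. For $i=\nu-1$ both steps are adjacent to $x_i$.

For the opening step, $z_0=\xi/|g_0|$. If $1\le i\le\nu-2$, then $\xi\le5$ and the step is good. If $i=\nu-1$, then $w_0\le3M_1n^2$ and we assign it to step $\nu-2$.

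If $i=0$, then $g_i=(\chi,0)$ with $\chi\ge10$. The opening step is good and $w_0\ge\chi M_1n^2/16$. We assign to it all inner steps, whose total weight is at most $\chi C_1n^2\le w_0/32$ by (3.6).

(iii) *An earlier cycle $r'<r$.* Here $g_i$ becomes $\chi(\cos\varphi,\sin\varphi)$, where

$$\chi=\xi\lambda^{r-r'}(\cos\varphi)^{r-r'-1}\in[-1/4,\,16].$$

Since $(\cos\varphi,\sin\varphi)=y_{\nu-2}/|y_{\nu-2}|$ and $|y_{\nu-2}|\ge13$, we get $z_{\nu-1}=0$ and $z_{\nu-2}=-\chi/|y_{\nu-2}|<0.4$. Both closing steps are therefore good. By (3.6) and $\sin\varphi\le3/n$, the remaining steps have total weight at most $(3M_1+48C_1)n^2=M_2n^2/32$. We assign them to step $\nu-2$ of that cycle.

(iv) *A later cycle $r'>r$.* Here $g_i$ becomes $(\chi,0)$, where

$$\chi=\chi_0\lambda^{r-r'}(\cos\varphi)^{r'-r-1},\qquad \chi_0=\xi\cos\varphi+\eta\sin\varphi .$$

Suppose first that $\eta>-0.02n$. Then $i\notin\{1,2\}$, so $\xi\ge1$ and $\chi\ge\chi_0\ge0.9$. The closing steps are good, since $z_k\ge\chi/a$. If $\chi\ge10$, we treat the opening and inner steps as for $i=0$ in (ii). If $\chi<10$, their total weight is at most $(2M_1+10C_1)n^2\le M_2n^2/32$. We then assign them to the last step of the preceding cycle, which is good.

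Suppose now that $\eta\le-0.02n$. Then $|\xi|\le5$ and $|\eta|\le20\delta_0\le24n$, so $|\chi_0|\le77$. We measure all weights in the units of cycle $r$. Its last step satisfies $\ell_{\nu-1}(g_i)\ge0.01n$, so $w_{\nu-1}\ge M_2n^4/400$ by (3.5). By Lemma 3.1(b), the sum of $b_k+|s_k^1|$ over the basic cycle is at most $9M_2n^2$. Hence all later cycles together have weight at most

$$77\cdot9M_2n^2\sum_{m\ge1}\lambda^m\le693\cdot10^{-7}M_2n^4<w_{\nu-1}/32 .$$

We assign all of them to that step.

No good step receives more than one of the assignments in (i)–(iv). □

**Lemma 5.2.** *We have $|g_i-g_j|^2\le CD_{ij}$ and $|x_i-x_j|^2\le Cn^4D_{ij}$.*

**Proof.** (i) The definitions in Section 3 give $|g_k|^2+|g_{k+1}|^2\le Cb_k$ for every step. Applying this to the first and last steps between $i$ and $j$, we obtain the first inequality from (5.1).

(ii) Suppose that all steps between $i$ and $j$ are inner. They lie in one cycle, and we may use the notation of Section 3. Let $m$ of them have the form $k=3l+3$ with $l\ge l_0$. By Lemma 3.1(b),

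$$|x_i-x_j|\le Cn^2(1+m).$$

For these $m$ steps, $b_k\ge1$ and $z_k=n^2\ell_k(g_i)$. If $i\ge3$, the $z_k$ form an arithmetic progression with difference at least $0.78$. If $i\le2$, they all exceed $0.01n^3\ge m$. In both cases (5.1) gives $D_{ij}\ge c(1+m)^2$. This also holds for $m=0$, because every $b_k$ is at least $\omega$.

(iii) Otherwise, each cycle that has a step between $i$ and $j$ has an opening or closing step there. Summing over these consecutive cycles, we get $D_{ij}\ge cn^2\sum_r\lambda^{2r}$. By Lemma 3.1(b),

$$x_j-x_i=\sum_r\lambda^r(X_rp_r+Y_re_r),\qquad |X_r|\le Cn^2,\quad |Y_r|\le Cn^3 .$$

The $e_r$ are orthonormal, and $\big(\sum_r\lambda^r\big)^2\le\frac{2}{1-\lambda}\sum_r\lambda^{2r}$. Hence

$$|x_i-x_j|^2\le Cn^6\sum_r\lambda^{2r}\le Cn^4D_{ij}. \qquad\square$$

The next lemma is a smooth variant of the interpolation theorem in [16].

**Lemma 5.3.** *Let $0<3\underline G\le\overline G$, and let finitely many triples $(x_i,g_i,f_i)$ satisfy*

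$$D_{ij}>\underline G\,|x_i-x_j|^2+2|g_i-g_j|^2/\overline G,\qquad i\ne j. \tag{5.2}$$

*Then there is $f\in C^\infty(\mathcal R^N)$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$, all of whose Hessian eigenvalues lie in $[\underline G,\overline G]$.*

**Proof.** Put $L=\overline G-\underline G$, $\bar g_i=g_i-\underline Gx_i$, $\bar f_i=f_i-\underline G|x_i|^2/2$ and $v_i=x_i-\bar g_i/L$. Define the affine functions

$$\psi_i(v)=\bar f_i-|\bar g_i|^2/(2L)+\bar g_i^T(v-v_i).$$

We have $|\bar g_i-\bar g_j|^2\le2|g_i-g_j|^2+2\underline G^2|x_i-x_j|^2$. Hence (5.2) gives, for $i\ne j$,

$$\psi_j(v_j)-\psi_i(v_j)=D_{ij}-\frac{\underline G}{2}|x_i-x_j|^2-\frac{|\bar g_i-\bar g_j|^2}{2L}>0 .$$

The Moreau envelope $E(x)=\min_v\big(\max_i\psi_i(v)+L|x-v|^2/2\big)$ is convex and has an $L$-Lipschitz gradient. For $x$ near $x_j$, the strict inequalities show that the minimum is attained at $v=x-\bar g_j/L$. Thus $E(x)=\bar f_j+\bar g_j^T(x-x_j)$ near $x_j$.

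Convolution with a smooth even probability density of sufficiently small support preserves all these properties. Adding $\underline G|x|^2/2$ to the result gives $f$. □

## 6 The lower complexity bound

**Theorem 6.1.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa=\overline G/\underline G\ge\kappa_0$, $0<\varepsilon\le1/4$ and $N\ge C\sqrt\kappa\log(1/\varepsilon)$. Then there are a point $x_0$ and a function $f\in C^\infty(\mathcal R^N)$, with all Hessian eigenvalues in $[\underline G,\overline G]$, such that every run of Algorithm 1 started at $x_0$ satisfies*

$$f(x_k)-f^\star>\varepsilon\,\big(f(x_0)-f^\star\big)\qquad\text{for all }k\le c\,\kappa^{3/4}\log(1/\varepsilon),$$

*for as long as it continues. These iterates are the same for all runs, and the steps between them satisfy (1.1) for all admissible $\varepsilon_1,\varepsilon_2$.*

**Proof.** By Lemmas 5.1 and 5.2, there is an absolute constant $C_2$ such that the data (4.1) satisfy (5.2) whenever $\overline G=C_2$ and $\underline G\le1/(C_2n^4)$. Lemma 4.1 allows $f$ to be multiplied by a positive constant, so we may assume $\overline G=C_2$.

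Let $n$ be the largest integer with $C_2^2n^4\le\kappa$. It is sufficiently large if $\kappa_0$ is. Let $q$ be the least integer with $\lambda^{2q}\le\varepsilon$. Then $q\le Cn^2\log(1/\varepsilon)$, so $q<N$ if the constant in the theorem is large enough.

Take $f$ from Lemma 5.3. By Lemma 4.1, every run follows the points (4.1). These satisfy

$$f_{k+1}-f_k=g_k^Ts_k/2<0,\qquad g_{k+1}^Ts_k=0,$$

which implies (1.1).

Let $r$ be the largest integer with $\lambda^{2r}>2\varepsilon$. Then $cn^2\log(1/\varepsilon)\le r<q$. Since $f^\star\le f_{q\nu}$, for $k\le r\nu$ we obtain

$$\frac{f_k-f^\star}{f_0-f^\star}\ge\frac{f_{r\nu}-f_{q\nu}}{f_0-f_{q\nu}}\ge\lambda^{2r}-\lambda^{2q}>\varepsilon .$$

Finally $\nu\ge3n$, so $r\nu\ge cn^3\log(1/\varepsilon)$, and $n^3\ge c\kappa^{3/4}$. □

For convex functions with an $L$-Lipschitz gradient, the optimal error after $k$ iterations is of order $L|x_0-x^\star|^2/k^2$ [12]. This rate is excluded as well.

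**Corollary 6.1.** *For every $k\ge1$ there are, in a sufficiently large dimension, a convex function with an $L$-Lipschitz gradient and a point $x_0\ne x^\star$ such that every run of Algorithm 1 with $k$ steps satisfies (1.1) and*

$$f(x_k)-f^\star\ge cL|x_0-x^\star|^2k^{-4/3}.$$

**Proof.** Apply Theorem 6.1 with $\overline G=L$, $\varepsilon=1/4$ and $\kappa=Ck^{4/3}$, and use $f(x_0)-f^\star\ge\underline G|x_0-x^\star|^2/2$. □

## 7 Methods restricted only by the secant condition

For convex functions and exact line searches, a stronger bound holds without any assumption on how the matrices are built. In this example the steps need not satisfy the first condition in (1.1).

**Theorem 7.1.** *For every $n\ge1$ there are a convex function $f:\mathcal R^2\to\mathcal R$, with an $L$-Lipschitz gradient and a unique minimizer, and a point $x_0\ne x^\star$ with the following property. Suppose that a VM method uses exact line searches, nonzero directions, a scalar matrix $H_0$ and symmetric matrices satisfying (1.2). Then*

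$$f(x_n)-f^\star\ge\frac{L|x_0-x^\star|^2}{32n}.$$

**Proof.** (i) Let $Q$ be the rotation by $\pi/3$, $\psi=\pi/6-1/(8n)$ and $\rho=\sin(1/(8n))$. Put $g_k=Q^k(1,0)$ and $v_k=Q^k(\cos\psi,\sin\psi)$. Then $g_k^Tv_k=\cos\psi$, and $g_i^Tv_k\le\cos\psi-\rho$ for $i\not\equiv k\pmod 6$, with equality for $i=k+1$. Define

$$h(v)=\max_{0\le i\le5}\Big(g_i-\frac\rho3v_i\Big)^Tv+\frac\rho3|v|,\qquad E(x)=\min_v\big(h(v)+2n|x-v|^2\big).$$

The function $E$ is convex and has a $4n$-Lipschitz gradient. Since $h(v)\ge\rho|v|/3$, its unique minimizer is $0$, with value $0$.

At $v=rv_k$, $r>0$, the maximum is attained only for $i\equiv k$. Hence $\nabla h(rv_k)=g_k$ and $h(rv_k)=r\cos\psi$. Put

$$x_k=r_kv_k+\frac{g_k}{4n},\qquad r_0=1,\qquad r_{k+1}=r_k-\frac{r_k\rho+1/(8n)}{\cos\psi}.$$

For $k\le n$ we have $0.7\le r_k\le1$, $\nabla E(x_k)=g_k$ and $E(x_k)\ge0.6$. The recurrence for $r_k$ states that $g_{k+1}^Ts_k=0$. Since $y_k=g_{k+2}$, it also gives $s_{k+1}^Ty_k=0$.

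(ii) The point $x_{k+1}$ is the only minimizer of $E$ on the line through $x_k$ and $x_{k+1}$. Indeed, any minimizer $x$ has $\nabla E(x)=g_{k+1}$. Then $g_{k+1}$ is a subgradient of $h$ at $v=x-g_{k+1}/(4n)$, so $h(v)=g_{k+1}^Tv$. On the other hand,

$$h(v)\ge g_{k+1}^Tv+\frac\rho3\big(|v|-v_{k+1}^Tv\big).$$

Thus $v$, and with it $x-x_{k+1}$, is a multiple of $v_{k+1}$. Since $x-x_{k+1}$ is orthogonal to $g_{k+1}$, it is zero.

(iii) Let $T$ be the symmetric matrix that fixes $g_0+g_1$ and multiplies $g_1-g_0$ by $\sqrt3$. Then $Tg_0$ and $Tg_1$ are orthogonal. Take $f(x)=E(Tx)$, $L=12n$ and the starting point $T^{-1}x_0$.

The relations in (i) and (ii) are preserved, and the first step is now a steepest descent step. By (3.1), the method generates the points $T^{-1}x_k$. Since $|T^{-1}x_0|\le5/4$, the right-hand side of the asserted inequality is below $0.6$. □

## 8 Conclusions

With exact line searches, and hence with arbitrary Wolfe line searches, no method built from successive symmetric, orthogonally invariant secant updates of a scalar matrix attains the optimal rate for uniformly convex functions. No rule for the shift, the scaling or the length of the memory changes this. The best exponent of $\kappa$ in this class is at least $3/4$, whereas the known bounds for the BFGS method have exponent $1$. We have not determined its exact value, and we have made no attempt to optimize the constants.

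Theorem 6.1 also shows what an optimal VM method would have to do. It must use a specially chosen inexact stepsize, use information outside the successive invariant updates, or violate the secant condition. The variant tested in [18], which replaces $\tilde b$ by $b$, does the last of these and is not covered by our bounds.

## References

[1] Byrd, R.H., Nocedal, J., Schnabel, R.B.: *Representations of quasi-Newton matrices and their use in limited memory methods*, Math. Programming 63, 129-156 (1994)

[2] Dai, Y.H.: *Convergence properties of the BFGS algorithm*, SIAM J. Optim. 13, 693-701 (2002)

[3] Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530 (2023)

[4] Dixon, L.C.W.: *Quasi-Newton algorithms generate identical points*, Math. Programming 2, 383-387 (1972)

[5] Goujaud, B., Taylor, A., Dieuleveut, A.: *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291 (2023)

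[6] Jiang, R., Mokhtari, A.: *Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization*, Advances in Neural Information Processing Systems 36 (2023)

[7] Jin, Q., Jiang, R., Mokhtari, A.: *Non-asymptotic global convergence rates of BFGS with exact line search*, arXiv:2404.01267 (2024)

[8] Liu, D.C., Nocedal, J.: *On the limited memory BFGS method for large scale optimization*, Math. Programming 45, 503-528 (1989)

[9] Mascarenhas, W.F.: *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Programming 99, 49-61 (2004)

[10] Mokhtari, A., Patitucci, F.: *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608 (2026)

[11] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization, John Wiley & Sons, Chichester, 1983

[12] Nesterov, Y.: Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004

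[13] Nesterov, Y., Gasnikov, A., Guminov, S., Dvurechensky, P.: *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, Optimization Methods & Software 36, 773-810 (2021)

[14] Powell, M.J.D.: *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, Berlin, 122-141 (1984)

[15] Rodomanov, A.: *Global complexity analysis of BFGS*, arXiv:2404.15051 (2024)

[16] Taylor, A.B., Hendrickx, J.M., Glineur, F.: *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming 161, 307-345 (2017)

[17] Vlček, J., Lukšan, L.: *Shifted limited-memory variable metric methods for large-scale unconstrained optimization*, J. Comput. Appl. Math. 186, 365-390 (2006)

[18] Vlček, J., Lukšan, L.: *Some modifications of the limited-memory variable metric optimization methods*, Report V-1290, Prague, ICS AS CR (2023)
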